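# Efficient Agnostic Learning of Depth Two Neural Networks with Fan-in $d$ Needs $k^{d-o(1)}$ Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examples a polynomial time algorithm needs in order to predict almost as well as the best depth two threshold network with $k$ hidden nodes on a constant number $d\ge 2$ of inputs. With unlimited time about $k$ examples suffice. We prove that in polynomial time the exponent of $k$ is exactly $d$, provided that Ring-LWE is hard for circuits of quasi-polynomial size. In particular there is a quadratic gap in the plane.

The lower bound holds for arbitrary hypotheses, for uniformly distributed inputs, and for networks whose output node is a plain majority gate. It also holds on-line. It further shows that an efficient learner which outputs a threshold network must use $k^{d-o(1)}$ weights, however many examples it sees. For learners which may lose any constant factor we obtain the exponent $d/2$ from the hardness of sparse noisy parities.

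## 1 Introduction

This paper is about what it costs, in examples and in hidden nodes, to learn a depth two neural network in polynomial time. Our networks have a constant number $d$ of inputs, $k$ hidden nodes which are threshold gates of fan-in $d$, and a threshold gate as output node. The lower bounds remain true when there are further inputs, since these can be set to 0.

Labels are $\pm1$ and a wrong prediction costs 1. A *batch* learner sees $m$ independent examples from a distribution $\mathcal D$ and predicts the label of one more. Its expected loss is $L_A(\mathcal D,m)$. An *on-line* learner predicts the labels of a sequence $\mathcal S$ one at a time, and its expected total loss is $L_A(\mathcal S)$. Both models are agnostic: the labels are arbitrary, and the learner is compared with the loss $L_{\rm opt}$ of the best network.

On $m$ points the networks compute only $m^{O(k)}$ functions [BH89]. Running the randomized weighted majority algorithm [LW94] on all of them gives
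$$L_A(\mathcal D,m)\le(1+\varepsilon)L_{\rm opt}+O\!\left(\frac{k\log m}{\varepsilon m}\right),$$
but takes time exponential in $k$. Auer, Kwek, Maass and Warmuth [AKMW96] obtained polynomial time by keeping one hidden node for every possible threshold function and learning only the output weights. For linear and logistic output nodes, with their matching losses, they lose a small constant factor against $L_{\rm opt}$. For a majority output node their result gives the loss $O(k)\cdot L_{\rm opt}+O(k^2\log m/m)$. The exponent of $k$ does not depend on $d$, but the guarantee is void once a small constant fraction of the labels is wrong. Moreover, their hypotheses can have far more than $k$ hidden nodes.

We show that removing the factor in front of $L_{\rm opt}$ raises the exponent to $d$. If a polynomial time learner reaches the loss $L_{\rm opt}+\varepsilon$ from $k^a\cdot{\rm poly}(1/\varepsilon)$ examples, then $a\ge d$ under a standard lattice assumption. Conversely, about $k^d/\varepsilon^2$ examples suffice even for competing with *all* Boolean functions of $k$ halfspaces. So an efficient learner gains essentially nothing from knowing that the output node is a threshold gate.

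The proof labels the grid of side $P$ in such a way that the entire table of $P^d$ labels looks random, although it is correlated with a majority vote of $P^{1+o(1)}$ halfspaces. Reductions from random parity equations do not achieve this. They spend at least $2\log m$ input bits on each of $m$ examples, which halves the exponent and gives nothing in the plane.

Our starting point is that a cosine wave costs only about $P$ hidden nodes, in any dimension. If $P$ is a product of many primes, then a function of a few residues of the input has a short period, so it consists of few cosines. A function which *counts* over all residues agrees on most inputs with a polynomial of low degree, so it is cheap as well. Finally, there is a lattice-based pseudorandom function which is close to a short sum of such counting functions, taken modulo 1. The output node cannot reduce modulo 1. It can, however, detect one of the few places where the sum wraps around, and this gives the correlation.

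### 1.1 Related results

Lee, Bartlett and Williamson [LBW96] learn networks of bounded fan-in agnostically when the output node is linear. Bshouty et al. [BGM$^+$96] learn Boolean functions of halfspaces in constant dimension under random classification noise.

The hardness results for arbitrary hypotheses in [KS09, Dan16, DV21] let the number of inputs grow. In dimension two, training a network of prescribed width is NP-hard [FH23], but this does not restrict learners which use larger hypotheses.

Gaps between efficient and unrestricted sample sizes were first shown for classes designed for that purpose [DGR99, Ser00]. Garg et al. [GJM$^+$22] construct tasks with such a gap in the size of the hypothesis. The closest result we know is that of Daniely, Linial and Shalev-Shwartz [DLS13]. It gives a conditional polynomial gap for agnostically learning halfspaces over 3-sparse vectors of growing dimension. We know of no earlier result which determines the exponent for depth two networks in fixed dimension, or which gives a gap in the plane.

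The pseudorandom function is due to Banerjee, Peikert and Rosen [BPR12], as is the idea of evaluating its products through discrete logarithms. Interpolating a count on its typical values is a familiar device [AW15], and Daniely [Dan16] used it for the hardness of agnostic learning. Approximating cosines by threshold gates is standard [Bar93], and our last averaging step is the discriminator argument of [HMP$^+$93]. Our contribution is to combine these tools into an embedding in constant dimension which loses nothing in the exponent.

### 1.2 Organization of the paper

Section 2 constructs the hidden nodes. Section 3.1 states the lower bounds, Sections 3.2 and 3.3 prove the main one, and Section 3.4 treats constant factors. Section 4 gives the matching algorithms. Throughout, $d$ is fixed, constants may depend on it, and $\log$ has base 2.

## 2 The hidden nodes

A *halfspace* is a function $\mathbf R^d\to\{\pm1\}$ which equals $+1$ exactly on an open or closed halfspace. A *majority vote* is the sign of the sum of an odd number of halfspaces, with repetitions allowed. The negation of a majority vote is a majority vote of the same size.

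Let $M_1,\dots,M_r$ be distinct primes in $[M,2M]$ and let $P=M_1\cdots M_r$. The *grid* is $\{0,\dots,P-1\}^d$ and the *cube* is $[-\frac12,P-\frac12)^d$. We extend every function on $\mathbf Z^d$ to $\mathbf R^d$ by making it constant on the cells $z+[-\frac12,\frac12)^d$.

For $z\in\mathbf Z^d$ let $z^{(i)}=z\bmod M_i\in(\mathbf Z/M_i)^d$. If $z$ is uniform on the grid, then the residues $z^{(1)},\dots,z^{(r)}$ are independent by the Chinese remainder theorem. A *count* is a function
$$S(z)=\sum_{i=1}^r\beta_i(z^{(i)})\qquad\text{with arbitrary }\beta_i:(\mathbf Z/M_i)^d\to\{0,1\}.$$

**Lemma 1** *Let*
$$V(z)=\sum_{j=1}^{\Lambda}f_j\big(S_{j,1}(z),\dots,S_{j,b}(z)\big),$$
*where the $S_{j,h}$ are counts and $f_j:\{0,\dots,r\}^b\to[-1,1]$. Let $|\theta|\le\Lambda$ and $0<\gamma\le1$, and suppose that $|V(z)-\theta|\ge\gamma$ for all $z$. Take an integer $\Delta\ge1$ and $0<\rho<\frac12$, and put $H=\Lambda(2rM)^{2b\Delta}$.*

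*Then there is a majority vote $g$ of at most $P\cdot(H/(\rho\gamma))^{c}$ halfspaces, where $c$ depends only on $d$, such that*
$$\Pr_x\big[g(x)\ne{\rm sign}(V(x)-\theta)\big]\le 2\Lambda b\,e^{-2\Delta^2/r}+2d\rho .$$
*This holds both for $x$ uniform on the grid and for $x$ uniform on the cube.*

**Proof.** *From counts to short periods.* For a count $S$ let $I_S$ be the set of integers in $[0,r]$ at distance less than $\Delta$ from the mean of $S$. It has at most $2\Delta$ elements. Call $x$ *typical* if $S(x)\in I_S$ for all $\Lambda b$ counts. By Hoeffding's inequality, $x$ fails to be typical with probability at most $2\Lambda b\,e^{-2\Delta^2/r}$.

Replace $f_j$ by its Lagrange interpolant on $I_{S_{j,1}}\times\dots\times I_{S_{j,b}}$. This does not change $V$ at typical points. The interpolant is a sum of at most $(2\Delta)^b$ products. Each product consists of a value of $f_j$ and at most $2b\Delta$ factors
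$$\frac{S-a'}{a-a'}=\sum_{i=1}^r\frac{\beta_i(z^{(i)})-a'/r}{a-a'},\qquad a\ne a'\in I_S .$$
Each summand on the right depends on one residue and has absolute value at most 1.

Multiplying out, we find that at typical points $V$ is a sum of at most $\Lambda(2\Delta)^br^{2b\Delta}\le H$ terms. Each term is bounded by 1 and depends on at most $2b\Delta$ residues. Hence each term is periodic in every coordinate, with an integer period $\Pi\le(2M)^{2b\Delta}\le H$.

*From short periods to cosines.* Call $x$ *interior* if all its coordinates are at distance at least $\rho$ from $\mathbf Z+\frac12$. Grid points are interior. A uniform point of the cube fails to be interior with probability at most $2d\rho$.

Let $T=\lceil4dH/(\rho\gamma)\rceil$. We convolve a term of period $\Pi$, in every coordinate, with the Fejér kernel
$$K(u)=\frac1{\Pi^2T}\left(\frac{\sin\pi Tu}{\sin(\pi u/\Pi)}\right)^2,\qquad |u|\le\Pi/2 .$$
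This is a probability density with $K(u)\le1/(4Tu^2)$, so its mass outside $(-\rho,\rho)$ is at most $1/(2T\rho)$. At interior points the term therefore changes by at most $d/(T\rho)\le\gamma/(4H)$.

The smoothed term is a trigonometric polynomial. It has at most $(2\Pi T)^d$ frequencies $\xi\in(-T,T)^d$, and its coefficients have modulus at most 1. Thus, at typical interior points, $V$ is within $\gamma/4$ of a sum of at most $W=H(2HT)^d$ functions
$$\alpha\cos(2\pi\,\xi\cdot x+\varphi),\qquad0\le\alpha\le1 .$$

*From cosines to halfspaces.* On the cube, $u=\xi\cdot x$ satisfies $|u|\le dTP$. Put $\tau=\gamma/(8W)$ and divide this range of $u$ by points $u_0<u_1<\dots$ at spacing $\tau/(2\pi)$. On $[u_i,u_{i+1})$ replace the cosine by its value at $u_i$, rounded down to a multiple of $\tau$. The error is at most $2\tau$. The resulting staircase has $O(TP/\tau)$ jumps, each of height exactly $\pm\tau$.

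Add all staircases and subtract $\tau\lfloor\theta/\tau\rfloor$. The result has the form
$$\frac\tau2\Big(c_0+\sum_ih_i(x)\Big)$$
with halfspaces $h_i$ and an integer $c_0$. Both $|c_0|$ and the number of halfspaces are $O(WTP/\tau)$. At typical interior points this expression differs from $V-\theta$ by at most $\gamma/4+2\tau W+\tau<\gamma$. So it is nonzero there and has the sign of $V-\theta$.

Finally, replace $c_0$ by $|c_0|$ halfspaces which are constant on the cube. If the total number of halfspaces is even, add one more. This cannot change the sign of a nonzero even sum. The size bound follows from $WT/\tau=(H/(\rho\gamma))^{O(1)}$. □

The point of the lemma is that $P$ enters the size only to the first power, whereas the grid has $P^d$ points.

## 3 Lower bounds for efficient learners

A *table* is a function $y$ from the grid to $\{\pm1\}$. It defines the distribution $\mathcal D_y$ of $(x,y(x))$ for $x$ uniform on the grid. It also defines the sequence $\mathcal S_y$ which lists the labeled grid points in lexicographic order.

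No learner can predict an unseen entry of a random table. Hence no efficient learner can do so for a pseudorandom table. Our task is to find pseudorandom tables which some small network predicts noticeably better than chance.

### 3.1 Results

**Definition 2** *Let $\mathcal M_k$ be the class of majority votes of at most $k$ halfspaces on $\mathbf R^d$, and let $\mathcal B_k$ be the class of all Boolean functions of at most $k$ halfspaces. We write $L_{\rm opt}(\mathcal D,\mathcal C)$ and $L_{\rm opt}(\mathcal S,\mathcal C)$ for the least loss in a class $\mathcal C$.*

*A randomized learner is* efficient *if the time for a prediction, or for producing its hypothesis, is polynomial in $k$ and the number of examples. Of a real input it reads polynomially many digits.*

Depth two threshold networks with arbitrary weights lie between $\mathcal M_k$ and $\mathcal B_k$. In the notation of [AKMW96], the members of $\mathcal M_k$ are networks with weight bound $U\le3k$ and separation 1.

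Our main assumption is the hardness of Ring-LWE [LPR13], with the following parameters. Let $n=2^\ell$ and $r=\ell^6$. Let $Q$ be the product of the $4r$ smallest primes $p\equiv1\pmod{2n}$. Let $R=\mathbf Z[X]/(X^n+1)$ and $R_Q=R/QR$. Let $\chi$ be the distribution on $R$ whose coefficients are independent discrete Gaussians of width $n$, truncated to $[-n^2,n^2]$.

**Assumption R.** *Draw $s$ from $\chi$. Consider independent pairs $(a,\,as+e)\in R_Q^2$ with $a$ uniform and $e$ drawn from $\chi$. For all large $\ell$, no circuit of size $2^{\ell^9}$ distinguishes a list of such pairs from a list of uniform pairs with advantage more than $2^{-\ell^9}$.*

We will see that $Q=2^{O(\ell^7)}$, so the modulus and the circuit size are both quasi-polynomial in $n$. The best known attacks for such parameters take time $2^{n/{\rm polylog}\,n}$. Gaussian versions of Ring-LWE have reductions from worst-case problems on ideal lattices for every modulus [PRS17].

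**Theorem 3** *Fix $d\ge2$ and $\delta>0$, and let $\varepsilon=2^{-2(\log k)^{1/8}}$. Under Assumption R, for every efficient learner $A$ and all large $k$ there is a table $y$ on a grid of side $P\le k$ with*
$$L_{\rm opt}(\mathcal D_y,\mathcal M_k)\le\tfrac12-2\varepsilon$$
*for which the following holds.*

*(a) If $A$ is a batch learner which uses $m\le k^{d-\delta}$ examples, then*
$$L_A(\mathcal D_y,m)\ge\tfrac12-\varepsilon .$$
*The same statement holds with inputs uniform on the cube.*

*(b) If $A$ is an on-line learner, then*
$$L_A(\mathcal S_y)\ge(1+\varepsilon)\,L_{\rm opt}(\mathcal S_y,\mathcal M_k)+k^{d-\delta}.$$

*(c) If $A$ receives the whole table and outputs a threshold network of any depth with at most $k^{d-\delta}$ weights, then the expected loss of this network on $\mathcal D_y$ is at least $\frac12-\varepsilon$.*

Since $1/\varepsilon=k^{o(1)}$, part (a) excludes every sample size $k^a\cdot{\rm poly}(1/\varepsilon)$ with $a<d$.

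The second result concerns constant accuracy. It uses the usual conjecture on random sparse parities with noise [Fei02, Ale03]. We need it only for uniformly random equations, not for general expanding systems, which can be easy [BLRS26].

**Assumption X.** *Fix any $\kappa\ge3$ and any noise rate in $(0,\frac12)$. Let $s\in\{0,1\}^\nu$ be uniform. An equation consists of a uniform tuple of $\kappa$ distinct indices and the parity of these bits of $s$, flipped independently at the noise rate. Circuits of polynomial size distinguish $\lceil\nu^{(\kappa-1)/2}\rceil$ equations from equations with uniform right-hand sides only with advantage $o(1)$.*

**Theorem 4** *Fix $d\ge3$, $\delta>0$ and $0<\eta<\frac12$. Under Assumption X, for every efficient batch learner $A$ which uses $m\le k^{d/2-\delta}$ examples and all large $k$, there is a distribution $\mathcal D$ with inputs uniform on a cube such that*
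$$L_{\rm opt}(\mathcal D,\mathcal M_k)\le\eta\qquad\text{and}\qquad L_A(\mathcal D,m)\ge\tfrac12-\eta .$$

### 3.2 The construction of the table

We first bound $Q$. Linnik's theorem [Lin44] states that every residue class coprime to $q$ contains a prime of size $q^{O(1)}$. Apply it with $q=2n^2$ to the classes $1+2nj$ for $0\le j<4r$, which are distinct for large $\ell$. It follows that all prime factors of $Q$ are $n^{O(1)}$. Therefore
$$n^{4r}\le Q\le2^{O(\ell^7)} .$$

Let $M=2^{\ell^2}$, and choose distinct primes $M_1,\dots,M_r$ in $[M,2M]$. Their product satisfies
$$2^{\ell^8}\le P\le2^{\ell^8+\ell^6}.$$

We now run the generator of [BPR12] on the residues of a grid point. Draw $a\in R_Q$ uniformly. For every $i$ and every $u\in(\mathbf Z/M_i)^d$ draw $s_{i,u}$ from $\chi$. Define elements of $R_Q$ by $G()=a$ and
$$G(u_1,\dots,u_i)=G(u_1,\dots,u_{i-1})\cdot s_{i,u_i}+e_{u_1,\dots,u_i}, \tag{1}$$
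where all errors are drawn independently from $\chi$. We write $G(z)$ for $G(z^{(1)},\dots,z^{(r)})$.

For $v\in R_Q$ let $[v]\in\mathbf Z/Q$ be its constant coefficient. For a residue $w$, represented in $\{0,\dots,Q-1\}$, let ${\rm bit}(w)=+1$ if $w<Q/2$ and ${\rm bit}(w)=-1$ otherwise. Draw one uniform shift $w_0\in\{0,\dots,Q-1\}$. The table is
$$y(z)={\rm bit}\big([G(z)]+w_0\big).$$

### 3.3 Analysis of the table

An *ideal table* has independent entries, each equal to $+1$ with probability $\frac12+\frac1{2Q}$. This is the distribution of ${\rm bit}(w)$ for uniform $w$. The first lemma is the hybrid argument of [BPR12].

**Lemma 5** *Under Assumption R, for large $\ell$, a circuit of size $2^{O(\ell^8)}$ distinguishes $y$ from an ideal table with advantage at most $n^{-3}$.*

**Proof.** In experiment $i$ the values $G(u_1,\dots,u_i)$ are independent and uniform, and the deeper values are computed by (1). Experiment 0 produces $y$ and experiment $r$ produces an ideal table.

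We pass from experiment $i-1$ to experiment $i$ by treating the values $u\in(\mathbf Z/M_i)^d$ one at a time. In the step for $u$, the elements $G(\mathbf u,u)$, for all prefixes $\mathbf u$ of length $i-1$, are replaced by uniform ones. Before the step, the pairs $(G(\mathbf u),G(\mathbf u,u))$ are Ring-LWE samples with the secret $s_{i,u}$. After the step they are uniform pairs.

Given these pairs, the table can be computed in size $2^{O(\ell^8)}$ from independent random choices. By averaging, these choices can be wired into the circuit. So each step changes the acceptance probability by at most $2^{-\ell^9}$, and there are at most $r(2M)^d=2^{O(\ell^2)}$ steps. □

The next lemma needs no assumption.

**Lemma 6** *There is a constant $C\ge1$ such that the following holds for large $\ell$, with probability at least $1-n^{-3}$. Some majority vote of at most $2^{\ell^8+C\ell^7}$ halfspaces has loss at most $\frac12-2n^{-2}$ on $y$, both on the grid and on the cube.*

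**Proof.** *Removing the errors.* Let $F(z)=a\prod_{i}s_{i,z^{(i)}}$. Unrolling (1) gives $G(z)=F(z)+E(z)$, where $E(z)$ is a sum of $r$ products, each of one error and at most $r-1$ secrets. In $R$ we have $\|vv'\|_\infty\le n\|v\|_\infty\|v'\|_\infty$. Hence
$$\|E(z)\|_\infty\le r\,n^2\,n^{3(r-1)}\le n^{3r}.$$

Put $y'(z)={\rm bit}([F(z)]+w_0)$. For fixed $z$, at most $2n^{3r}$ of the $Q$ shifts give $y(z)\ne y'(z)$. The expected fraction of such $z$ is therefore at most $2n^{-r}$. By Markov's inequality this fraction is at most $\frac14$ with probability at least $1-n^{-3}$. We assume this from now on, so that
$$\mathbf E_z[y(z)y'(z)]\ge\tfrac12. \tag{2}$$

*Writing $y'$ through counts.* Let $p$ be a prime factor of $Q$. Since $p\equiv1\pmod{2n}$, the polynomial $X^n+1$ has $n$ distinct roots $\zeta$ in $\mathbf F_p$, and $\sum_\zeta\zeta^j=0$ for $0<j<n$. Thus $[v]\equiv n^{-1}\sum_\zeta v(\zeta)\pmod p$ for every $v\in R_Q$.

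Let $c_p$ be the inverse of $nQ/p$ modulo $p$, and define the real number
$$V(z)=\frac{w_0}Q+\sum_{p\mid Q}\ \sum_\zeta\ \frac1p\left(c_p\,a(\zeta)\prod_{i=1}^r s_{i,z^{(i)}}(\zeta)\ \bmod p\right).$$
Then $QV(z)$ is an integer which is congruent to $[F(z)]+w_0$ modulo every $p$, and hence modulo $Q$. Consequently
$$y'(z)=(-1)^{\lfloor2V(z)\rfloor}.$$
The sum $V$ has $\Lambda=4rn+1$ terms, each in $[0,1)$.

Each term is a function of $b=O(\ell)$ counts. To see this, fix a generator of $\mathbf F_p^*$. Encode an element of $\mathbf F_p$ by one bit which says whether it is zero, followed by the binary digits of its discrete logarithm (all 0 for the zero element). This takes $O(\ell)$ bits because $p=n^{O(1)}$. For each bit position, add up that bit of $s_{i,z^{(i)}}(\zeta)$ over $i=1,\dots,r$. These sums are counts. The first of them decides whether the product is zero. If it is not, the others determine its discrete logarithm.

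*Selecting one threshold.* For $j=0,\dots,2\Lambda$ let
$$\theta_j=\frac j2-\frac1{4Q},\qquad\phi_j={\rm sign}(V-\theta_j).$$
Since $V-j/2$ is a multiple of $1/(2Q)$, we have $|V-\theta_j|\ge1/(4Q)$, and $\phi_j=+1$ exactly if $j\le\lfloor2V\rfloor$. Therefore
$$y'=\sum_{j=0}^{2\Lambda}(-1)^j\phi_j .$$
By (2) some $j$ satisfies $|\mathbf E_z[y\phi_j]|\ge1/(4\Lambda+2)$. So $\phi_j$ or $-\phi_j$ has loss at most $\frac12-\frac1{8\Lambda+4}$.

*Building the network.* Apply Lemma 1 with $\theta=\theta_j$, $\gamma=1/(4Q)$, $\Delta=\ell^4$ and $\rho=n^{-3}$. The resulting vote differs from $\phi_j$ with probability at most
$$2\Lambda b\,e^{-2\ell^2}+2dn^{-3}=O(n^{-3}).$$
Since $\Lambda=O(n\ell^6)$, this vote or its negation has loss at most $\frac12-2n^{-2}$.

For the size, note that $2b\Delta=O(\ell^5)$ and $\log(2rM)=O(\ell^2)$. Hence $H/(\rho\gamma)=2^{O(\ell^7)}$, and the vote has $P\cdot2^{O(\ell^7)}$ halfspaces. □

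**Proof of Theorem 3.** Given $k$, take the largest $\ell$ with $2^{\ell^8+C\ell^7}\le k$. Then $\log k=\ell^8+O(\ell^7)$ and $\ell\le(\log k)^{1/8}\le\ell+O(1)$. It follows that
$$P\le k,\qquad P=k^{1-o(1)},\qquad n=k^{o(1)},\qquad\Omega(n^{-2})\le\varepsilon\le n^{-2}.$$

For each part we describe a test which runs $A$ on a given table and accepts if one prediction is correct. We show that it accepts an ideal table with probability at most $\frac12+O(n^{-3})$.

(a) The test draws $m+1$ uniform inputs, labels them by the table, and lets $A$ predict the last label. The last input lies in the cell of an earlier one with probability at most $m/P^d\le k^{-\delta+o(1)}$. Otherwise, for an ideal table, the prediction is correct with probability at most $\frac12+\frac1{2Q}$.

(b) The test runs $A$ through the table and checks a uniformly chosen trial. For an ideal table every prediction is correct with probability at most $\frac12+\frac1{2Q}$.

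(c) The test evaluates the network produced by $A$ at a uniform grid point. There are $w^{O(w)}$ architectures with $w$ weights. Once the earlier gates are fixed, a gate with $w'$ weights can behave in $P^{O(w')}$ ways on the grid [BH89]. So the permitted networks compute at most $2^{O(k^{d-\delta}\log k)}$ functions on the grid. By Hoeffding's inequality, the probability that one of them agrees with an ideal table on more than a fraction $\frac12+n^{-3}$ of the grid is at most
$$2^{O(k^{d-\delta}\log k)}\exp(-n^{-6}P^d/2)\le n^{-3}.$$

Each test is a distribution over circuits of size $k^{O(1)}=2^{O(\ell^8)}$. By Lemma 5 it accepts our table $y$ with probability at most $\frac12+O(n^{-3})$. This remains true after conditioning on the event of Lemma 6. Hence there is a table in that event which the test accepts with probability at most $\frac12+\varepsilon$. For this table $L_{\rm opt}(\mathcal D_y,\mathcal M_k)\le\frac12-2\varepsilon$, which proves (a) and (c).

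In case (b) we obtain $L_A(\mathcal S_y)\ge(\frac12-\varepsilon)P^d$, whereas
$$(1+\varepsilon)L_{\rm opt}(\mathcal S_y,\mathcal M_k)\le(\tfrac12-\tfrac32\varepsilon)P^d .$$
The difference is at least $\varepsilon P^d/2=k^{d-o(1)}$. □

If Assumption R holds with $2^{n^\beta}$ in place of $2^{\ell^9}$ for some $\beta>0$, then the same proof works with $\log M=\lceil n^{\beta/2}\rceil$. It gives Theorem 3 for infinitely many $k$ with $\varepsilon=1/{\rm polylog}\,k$.

### 3.4 A lower bound for constant factors

**Proof of Theorem 4.** We combine the reduction of [Dan16] with Lemma 1. Now $r$ is a large constant and $M$ tends to infinity.

Let $\kappa=rd$ and $\nu=2M\kappa$. Divide $s\in\{0,1\}^\nu$ into $\kappa$ blocks $s_{i,j}$ of length $2M$, where $i\le r$ and $j\le d$. Consider the count
$$S(z)=\sum_{i=1}^r\ \bigoplus_{j=1}^d s_{i,j}(z_j\bmod M_i).$$
Under $\mathcal D_s$ the input is uniform on the cube. Its label is $(-1)^{S}$, flipped with probability $\eta/3$.

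Apply Lemma 1 to $V=(-1)^S$ with $\Lambda=b=\gamma=1$, $\theta=0$, $\rho=\eta/(6d)$ and $\Delta=\lceil\sqrt{r\ln(6/\eta)}\,\rceil$. For every $s$ we obtain a majority vote with loss at most $\eta$ on $\mathcal D_s$. For large $M$ its size is at most $M^{r(1+\alpha)}$, where $\alpha=(2c\Delta+1)/r$.

Since $\alpha\to0$ as $r\to\infty$, we can fix $r$ with $r(\delta-\alpha d/2)\ge1$. Given $k$, let $M=\lfloor k^{1/(r(1+\alpha))}\rfloor$. Then the vote belongs to $\mathcal M_k$, and $m\le k^{d/2-\delta}=O(M^{\kappa/2-1})$.

Now take the equations of Assumption X, and identify the $\kappa$ positions of a tuple with the pairs $(i,j)$. Keep an equation if, for each $(i,j)$, its index in that position is among the first $M_i$ indices of the block $s_{i,j}$. This has probability at least $(2\kappa)^{-\kappa}$. So with probability $1-o(1)$ at least $m+1$ equations are kept.

By the Chinese remainder theorem a kept equation specifies a uniform grid point. Adding a uniform offset within the cell turns it into an example from $\mathcal D_s$. We let $A$ predict the label of the last example from the first $m$.

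With uniform right-hand sides, $A$ succeeds with probability exactly $\frac12$. By Assumption X its success probability on $\mathcal D_s$, averaged over $s$, is at most $\frac12+o(1)$. Hence some $s$ satisfies $L_A(\mathcal D_s,m)\ge\frac12-\eta$. □

## 4 Matching algorithms for both models

We now show that the exponent in Theorem 3(a) and (b) cannot be raised.

**Theorem 7** *For every $0<\varepsilon\le1$ there are randomized learners with the following guarantees for all $k$.*

*(a) For every sequence $\mathcal S$ with inputs in $\{-P,\dots,P\}^d$, where $P\ge2$,*
$$L_A(\mathcal S)\le(1+\varepsilon)L_{\rm opt}(\mathcal S,\mathcal B_k)+O\!\left(\frac{k^d\log P}{\varepsilon}\right).$$

*(b) For every distribution $\mathcal D$ on $\mathbf R^d\times\{\pm1\}$ and $m\ge2$,*
$$L_A(\mathcal D,m)\le(1+\varepsilon)L_{\rm opt}(\mathcal D,\mathcal B_k)+O\!\left(\frac{k^d\log m}{\varepsilon m}\right).$$

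*The run times are polynomial in the number of examples, their bit length, and $\log(1/\varepsilon)$.*

The algorithm is assembled from known parts. It uses specialists [FSSW97] with the linear update of [CMS07], and it maintains them by virtual weights and volumes [MW95, AKMW96].

**Proof.** Let $X$ be a finite set which contains all inputs. Suppose that $\pi$ is a probability measure on halfspaces, and that every halfspace coincides on $X$ with a set of halfspaces of measure at least $v$. We choose $\pi$ at the end.

*The algorithm.* A *specialist* is a tuple $(h_0,\dots,h_d,\sigma)$ of $d+1$ halfspaces and a label. It is *awake* at $x$ if all $h_i(x)=+1$. Specialists are measured by the product of $\pi^{d+1}$ and the uniform measure on labels. Initially all have weight 1. Let $\eta\in[\varepsilon/6,\varepsilon/3]$ be a power of 2.

In trial $t$ compute the weighted fraction of the awake specialists which have $\sigma=+1$. Round it to a dyadic number of $O(\log(t+1))$ bits, with error at most $1/t^2$, and predict $+1$ with that probability. Let $\lambda_t$ be the resulting probability of a mistake on the label $y_t$. Multiply the weight of every awake specialist by
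$$1+\eta\big(\lambda_t-\mathbf 1[\sigma\ne y_t]\big).$$
Without rounding this update would preserve the total weight. With rounding the total grows by a factor of at most $1+\eta/t^2$, so it never exceeds $e$.

*The loss.* Fix $f\in\mathcal B_k$. Without changing $f$ on $X$ we may assume that its hyperplanes are in general position and avoid $X$. Inside a large simplex containing $X$, their arrangement has a triangulation into $O(k^d)$ simplices [Mat02, Chapter 6]. After a small generic translation, every point of $X$ lies in the interior of exactly one simplex, and $f$ is constant on the points of each simplex.

Consider one simplex and its label. The specialists which have this label and are awake exactly at the points of $X$ in the simplex have measure at least $v^{d+1}/2$. They all have the same weight. Writing $\lambda_t^*=\mathbf 1[f(x_t)\ne y_t]$ and summing over the trials in the simplex, we get
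$$\sum_t\ln\big(1+\eta(\lambda_t-\lambda^*_t)\big)\le\ln(2e/v^{d+1}).$$
We have $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, and $(\lambda_t-\lambda_t^*)^2\le\lambda_t+\lambda_t^*$. Adding up over all simplices therefore gives
$$(1-\eta)L_A(\mathcal S)\le(1+\eta)L_{\rm opt}(\mathcal S,\mathcal B_k)+O\!\left(\frac{k^d\log(2/v)}{\eta}\right). \tag{3}$$
Note that $(1+\eta)/(1-\eta)\le1+\varepsilon$.

*The run time.* Group the halfspaces into blocks according to their values on $x_1,\dots,x_t$. There are $O(t^{d+1})$ blocks, and they can be listed in polynomial time. The weight of a specialist depends only on its label and its $d+1$ blocks, and it is a product of at most $t$ short rationals. So a trial takes polynomial time if the measures of the blocks can be computed.

*Part (a).* Let $X=\{-P,\dots,P\}^d$. On $X$ every halfspace can be written as $c_0+c\cdot x\ge\frac12$ with integer weights of absolute value at most $B=P^{O(1)}$ [MT92]. Changing each weight by less than $1/(2(d+1)P)$ does not change this function on $X$. Thus the uniform measure on the weight cube $[-B-1,B+1]^{d+1}$ gives $v=P^{-O(1)}$. The blocks are rational polytopes of fixed dimension, so their volumes can be computed exactly in polynomial time. Now (3) gives the claim.

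*Part (b).* Let $X$ consist of the $m$ training inputs and the test input. Let $\pi$ be uniform on the $m^{O(1)}$ restrictions of halfspaces to $X$. As in [HW95, AKMW96], draw $i$ uniformly from $\{0,\dots,m\}$, run the algorithm on the first $i$ examples, and then predict the test label.

The measure $\pi$ does not depend on the order of the inputs. Hence the expected loss equals $\mathbf E\,L_A(\mathcal S)/(m+1)$ for a sequence $\mathcal S$ of $m+1$ independent examples. The claim follows from (3) and $\mathbf E\,L_{\rm opt}(\mathcal S,\mathcal B_k)\le(m+1)L_{\rm opt}(\mathcal D,\mathcal B_k)$. □

## 5 Conclusion

Under Assumption R, efficient agnostic learning of depth two threshold networks on $d$ inputs has the exponent $d$, in the batch model and in the on-line model. Without the time limit the exponent is 1. On our hard instances the best an efficient learner can do, up to a factor $k^{o(1)}$ in the number of examples, is to memorize the grid.

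The lower bounds also cover the hidden transfer functions which [AKMW96] proposed for further study. After moving its hyperplane off the grid points, a halfspace equals on the grid a constant plus the difference of two rectified linear units. It is also approximated there arbitrarily well by one logistic unit. Since a majority vote has margin 1, Theorem 3 holds on the grid for both kinds of hidden nodes, with a thresholded output.

Several questions remain open. Our tight bound needs an accuracy which tends to zero, although as slowly as $k^{-o(1)}$. For constant accuracy we only know that the exponent lies between $d/2$ and $d$. We also do not know the exact exponent when the number of inputs exceeds the fan-in. Finally, our proofs rely on labels which no small network fits exactly, and they give no lower bound for the noise-free case.
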